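\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\NC}{\mathrm{NC}}

\title{An Optimal 3/2-Approximation Algorithm for\\ Shipping Container Delivery Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the container delivery scheduling problem, $n$ orders with due times must be consolidated into as few containers as possible, and the earliness plus tardiness accumulated in each container may not exceed a bound $B$.
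Collins, Letsios and Mihaylov introduced the problem and gave a 2-approximation algorithm.
We determine its approximability.
We give a deterministic polynomial-time algorithm that uses at most $\lfloor 3\hat m/2\rfloor$ containers, where $\hat m$ is the optimum, and never exceeds $B$.
Unless $\mathcal{P}=\mathcal{NP}$, this guarantee cannot be lowered by one container for any value $\hat m\geq2$, so $3/2$ is also the best asymptotic ratio.
Smaller ratios are attainable in pseudo-polynomial time.
For integer data and every fixed integer $r\geq2$, we obtain the ratio $1+1/r$ in time $n^{O(r^2\log r)}B^{r-2}$.
Under the Exponential Time Hypothesis, the exponent of $B$ cannot be reduced to $o(r)$.
\end{abstract}

\section{Introduction}

A supplier who pays a fixed price for each container sent to a distribution center saves money by letting several orders share a container.
These orders arrive together, although their buyers expect them at different times.
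Some of them must be stored and others are late.
Collins, Letsios and Mihaylov \cite{CLM} model this conflict by giving every container the same budget for storage and backlog costs.

Formally, the \emph{container delivery scheduling problem} is specified by a set $\I$ of items, a due time $d_i$ for each item, and a bound $B$.
A container, or \emph{bin}, may deliver a set $\Sol\subseteq\I$ at time $\tau$ provided that $\sum_{i\in\Sol}|d_i-\tau|\leq B$.
All items must be delivered, with as few bins as possible.
We write $\hat m$ for the optimal number of bins.

The main theorem of \cite{CLM} is a 2-approximation algorithm, and we know of no better ratio in the literature.
The tightness claim made there concerns the analysis of that algorithm, and leaves the approximability of the problem open.
We show that the ratio $3/2$ is achievable in polynomial time, and that no smaller ratio is, even asymptotically, unless $\mathcal{P}=\mathcal{NP}$.
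We also show that every ratio above 1 is achievable in pseudo-polynomial time.

\paragraph{Related Work}

The closest work is \cite{CLM}.
It proves $\mathcal{NP}$-hardness, analyzes greedy algorithms that fill bins in due time order, and obtains the ratio 2 by first minimizing the total inventory cost and then splitting overloaded deliveries.
It asks whether nested or other non-sequential solutions lead to better ratios.
We borrow two of its tools: the greedy algorithm with median delivery times, and the use of many identical items to force delivery times in a reduction.

The problem is also the one-dimensional case of minimum star cover, for which Arkin, Hassin and Levin \cite{AHL} derive a constant ratio in general metrics from $k$-median clustering.
Bicriteria algorithms for star covers appear in \cite{EGKRS,GG}.
Ahmadian et al.\ \cite{ABFJSS} fix the number of stars and minimize the largest star cost, and give a polynomial-time approximation scheme on the line.
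In our terms, such a scheme allows bins of cost $(1+\epsilon)B$, whereas we must respect $B$ exactly.
The plan of making assignments fractional, removing crossings and applying dynamic programming appears in their work.
We bound the number of fractionally assigned items by the counting argument of Potts \cite{Potts} and Lenstra, Shmoys and Tardos \cite{LST}.

In classic bin packing, it is $\mathcal{NP}$-hard to tell two bins from three \cite{GJ}, yet an asymptotic approximation scheme exists \cite{FL}.
Here the gap persists in large instances, since copies of a hard instance can be placed far apart in time.
Our running time lower bounds are transferred from those of Abboud et al.\ \cite{ABHS} for Subset Sum and of Bringmann, D\"urr and W\k{e}grzycki \cite{BDW} for bin packing with a fixed number of bins.

\paragraph{Contributions and Paper Organization}

Our main result is Theorem~\ref{Thm:Main}.
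For every fixed integer $r\geq2$, it computes a feasible solution with at most
\[
\hat m+\lfloor \hat m/r\rfloor
\]
bins in time $n^{O(r^2\log r)}B^{r-2}$, where due times and $B$ are integers.
The case $r=2$ is a polynomial-time $3/2$-approximation algorithm.
Its running time bound is $O(n^{50})$, so the result settles the approximation threshold but does not provide a practical method.

Section~\ref{Sec:Prelim} fixes notation and proves the lower bounds.
Unless $\mathcal{P}=\mathcal{NP}$, the guarantee $\lfloor3\hat m/2\rfloor$ is optimal in polynomial time for every $\hat m\geq2$.
Under the Exponential Time Hypothesis (ETH), the exponent of $B$ above cannot be $o(r)$.
Section~\ref{Sec:NC} treats \emph{blocks}, which are item sets whose due times, with a constant number of exceptions, lie in an interval that is short relative to the number of bins.
Section~\ref{Sec:Decomposition} shows that every optimal solution splits into blocks drawn from a family of polynomial size, and finds a good sequence of blocks as a shortest path.
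It also shows that sequential and nested solutions cannot give a ratio below $5/3$.
Section~\ref{Sec:Conclusion} lists open questions.

\section{Preliminaries}
\label{Sec:Prelim}

An instance $\langle\I,B\rangle$ has items $\I=\{1,\ldots,n\}$, numbered so that their integer due times satisfy $d_1\leq\ldots\leq d_n$.
Translating all due times has no effect, so we allow negative ones in constructions.
Let $\delta_i(\tau)=|d_i-\tau|$ and $\Delta(\J,\tau)=\sum_{i\in\J}\delta_i(\tau)$, for $\J\subseteq\I$.
The \emph{span} of $\J$ is the difference between its largest and smallest due time, and is $0$ if $\J=\emptyset$.
A bin $\Sol$ is \emph{feasible} if $\Delta(\Sol,\tau)\leq B$ for some $\tau$.
A \emph{solution} for $\J$ is a partition of $\J$ into non-empty feasible bins.

The function $\Delta(\Sol,\cdot)$ is minimized at a median due time of $\Sol$.
Thus, whenever we are given a solution, we assume that each bin is delivered at the due time of one of its items.
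All costs are then integers, so we take $B$ to be an integer, and we exclude the trivial case $B=0$.
By the triangle inequality, a feasible bin has span at most $B$.

Throughout, $r\geq2$ is a fixed integer, and we set
\begin{equation}
\label{Eq:Parameters}
q=(2r-1)(2r-2),\qquad \alpha=\frac{B}{q},\qquad D=\sum_{h=1}^{q-1}\left\lfloor\frac{q-1}{h}\right\rfloor .
\end{equation}
We have $D=O(r^2\log r)$.
For $r=2$, the values are $q=6$ and $D=10$.
Running times count arithmetic operations on numbers of polynomial length, and their constant factors may depend on $r$.

Lemma~\ref{Lem:Exact} adapts the textbook dynamic program for bin packing to instances with few bins.
Theorem~\ref{Thm:Hardness} shows that the difficulty of such instances carries over to instances with a large optimum.

\begin{lemma}
\label{Lem:Exact}
For fixed $k\geq1$ and any $\J\subseteq\I$, one can find a solution for $\J$ with at most $k$ bins, or decide that none exists, in time $O(n^{k+1}B^{k-1})$.
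\end{lemma}
\begin{proof}
Try each of the at most $n^k$ choices of $k$ delivery times among the due times.
For one choice, process the items in order.
For each vector in $\{0,\ldots,B\}^{k-1}$, store the least cost of bin $k$ over all assignments of the processed items in which the first $k-1$ bins have these costs.
An item is added to each stored assignment in $k$ possible ways.
The choice succeeds if some final entry is at most $B$.
\end{proof}

An instance of \emph{$r$-Bin Packing} consists of an integer $T$ and positive integers $a_1,\ldots,a_N\leq T$.
It asks whether the numbers can be divided into $r$ groups of sum at most $T$ each.
This is $\mathcal{NP}$-complete for $r=2$ \cite{GJ}.

\begin{theorem}
\label{Thm:Hardness}
Fix integers $m\geq r\geq2$.
An $r$-Bin Packing instance can be transformed in polynomial time into an instance $\langle\I,B\rangle$ with $n=O(mr^2N^3)$ and $B=O(rN^3T)$, such that $\hat m=m$ if the answer is yes, and $\hat m\geq m+\lfloor m/r\rfloor$ if the answer is no.
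\end{theorem}
\begin{proof}
Append zeros to obtain $rN$ numbers $a_1,\ldots,a_{rN}$.
The answer is yes if and only if these can be divided into $r$ groups, each having exactly $N$ numbers and sum at most $T$.
Set
\[
\Gamma=N(r-1)T+T,\quad V=(rN+1)T,\quad W=(N+1)V,\quad B=NW+NV+\Gamma .
\]
Then $\Gamma<V$ and $NV+\Gamma<W$.
We build a gadget with $O(r^3N^3)$ items:
\begin{itemize}
\item a \emph{left} item due at $-V-a_i$, for each $i\in\{1,\ldots,rN\}$;
\item $rN$ \emph{right} items due at $(r-1)T+W$;
\item $rB/T+1$ \emph{pins} due at $jT$, for each $j\in\{0,\ldots,r-1\}$.
\end{itemize}
If a set $\A$ of $N$ left items is delivered together with $N$ right items at a pin time $jT$, then their cost is
\begin{equation}
\label{Eq:Gadget}
N(V+jT)+\sum_{i\in\A}a_i+N\big((r-1-j)T+W\big)=B-T+\sum_{i\in\A}a_i ,
\end{equation}
which does not depend on $j$.

Consider a solution for the gadget with at most $r$ bins.
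Its total cost is at most $rB$.
Every due time other than $jT$ is at distance at least $T$ from $jT$.
If no bin were delivered at $jT$, the pins due there would cost more than $rB$.
So the solution has exactly $r$ bins, one at each pin time.
We claim that the answer is yes if and only if such a solution exists.

$\Longrightarrow$:
At each pin time, deliver the pins due there, the left items of one group, and $N$ right items.
These bins are feasible by (\ref{Eq:Gadget}).

$\Longleftarrow$:
A right item costs at least $W$ in each of the $r$ bins, and $B<(N+1)W$.
Hence every bin has at most $N$ right items, and therefore exactly $N$.
This leaves at most $NV+\Gamma<(N+1)V$ for its left items, which cost at least $V$ each.
So every bin also has exactly $N$ left items.
By (\ref{Eq:Gadget}), their numbers sum to at most $T$.

The gadget thus has optimum $r$ in the yes case, and at least $r+1$ in the no case.
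The final instance consists of $\lfloor m/r\rfloor$ translated gadgets and $m-r\lfloor m/r\rfloor$ single items, with gaps of length $B+1$ between consecutive parts.
No feasible bin meets two parts, so their optima add up.
\end{proof}

The \emph{asymptotic ratio} of an algorithm is the limit superior, as $m\to\infty$, of its worst ratio on instances with $\hat m=m$.
We use two known lower bounds.
Under the Strong Exponential Time Hypothesis (SETH), Subset Sum with $N$ numbers and target $T$ cannot be solved in time $2^{o(N)}T^{1-\epsilon}$ for any $\epsilon>0$ \cite{ABHS}.
Under ETH, the problems $r$-Bin Packing, for fixed $r$, cannot be solved in time $2^{o(N)}T^{o(r)}$ \cite[Theorem~1.1]{BDW}.

\begin{corollary}
\label{Cor:Hardness}
The following hold for container delivery scheduling.
\begin{enumerate}
\item[(a)] Let $m\geq2$ be fixed. Unless $\mathcal{P}=\mathcal{NP}$, no polynomial-time algorithm uses fewer than $\lfloor3m/2\rfloor$ bins on all instances with $\hat m=m$. In particular, none has asymptotic ratio below $3/2$.
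\item[(b)] Under SETH, no algorithm with asymptotic ratio below $3/2$ runs in time $n^{O(1)}B^{1-\epsilon}$ for a constant $\epsilon>0$.
\item[(c)] Under ETH, there is no family of $(1+\epsilon)$-approximation algorithms with running times $n^{O_\epsilon(1)}B^{o(1/\epsilon)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose that an algorithm uses fewer than $m+\lfloor m/r\rfloor$ bins whenever $\hat m=m$.
By Theorem~\ref{Thm:Hardness}, it decides $r$-Bin Packing.
An algorithm with asymptotic ratio below $1+1/r$ has this property for some fixed multiple $m$ of $r$.
Moreover, a running time $n^{O(1)}B^c$ becomes $N^{O(1)}T^c$, up to factors polynomial in $\log T$.
Part (a) is the case $r=2$.
So is part (b), since the standard reduction from Subset Sum to 2-Bin Packing turns a target $T$ into a capacity $O(NT)$.
For part (c), take $\epsilon=1/(r+1)$.
\end{proof}

\section{Non-Crossing Algorithm}
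\label{Sec:NC}

This section develops the subroutine that packs one block.
Section~\ref{Sec:NCDescription} states it.
Section~\ref{Sec:Uncrossing} shows that a solution with $k$ bins can be given a simple structure by setting aside at most $k-1$ items.
Section~\ref{Sec:DP} finds this structure by dynamic programming, and Section~\ref{Sec:NCRatio} bounds the number of bins needed for the items set aside.

\subsection{Algorithm Description}
\label{Sec:NCDescription}

Let $\J\subseteq\I$ be non-empty.
Its \emph{fringe} $\E$ consists of its $D$ first and its $D$ last items, with $\E=\J$ if $|\J|\leq2D$.
Its \emph{core} is $\Co=\J\setminus\E$.
We call $\J$ a \emph{$k$-block} if it has a solution with exactly $k$ bins and its core has span at most $2k\alpha$.

Two distinct bins \emph{cross} if there are core items $i_1<i_2<i_3<i_4$ such that $i_1,i_3$ lie in one bin and $i_2,i_4$ lie in the other.
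Fringe items play no role in this definition.
A \emph{$k$-draft} of $\J$ consists of a set $\F\subseteq\Co$ of at most $k-1$ \emph{deferred} items, and a solution for $\J\setminus\F$ with at most $k$ bins, no two of which cross.

Deferred items are packed by the \emph{sequential algorithm} of \cite{CLM} with median delivery times.
It scans the items in order, and starts a new bin only when adding the next item would make the current bin infeasible.
Algorithm~\ref{Alg:NC} combines these ingredients.
It always returns a solution for $\J$: the first loop succeeds if $|\J|<r$, and otherwise the singleton bins form a $|\J|$-draft.

\begin{algorithm}[h]
\caption{$\NC(\J)$}
\label{Alg:NC}
\begin{algorithmic}[1]
\FOR{$k=1,\ldots,r-1$}
\IF{$\J$ has a solution with at most $k$ bins}
\STATE Return such a solution.
\ENDIF
\ENDFOR
\FOR{$k=r,\ldots,|\J|$}
\IF{$\J$ has a $k$-draft}
\STATE Compute a $k$-draft, with deferred items $\F$.
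\STATE Complete it by packing $\F$ into new bins with the sequential algorithm.
\ENDIF
\ENDFOR
\STATE Return a completed draft with the fewest bins.
\end{algorithmic}
\end{algorithm}

\subsection{Existence of Drafts}
\label{Sec:Uncrossing}

Lemma~\ref{Lem:Uncrossing} obtains a draft from a linear program, which is used only in the analysis.
A basic solution splits few items \cite{Potts,LST}.
By duality, every item goes to a bin that minimizes a weighted distance.
This excludes crossings, for the same reason that a lower envelope of parabolas is a Davenport--Schinzel sequence of order two \cite{SA}.

\begin{lemma}
\label{Lem:Uncrossing}
If $\J$ has a solution with $k$ bins, then it has a $k$-draft.
\end{lemma}
\begin{proof}
We may assume that $\Co\neq\emptyset$.
Let $\Sol_1,\ldots,\Sol_k$ be the bins and $\mu_1,\ldots,\mu_k$ their integer delivery times.
We keep these times, and we leave every fringe item in its bin.
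The budget of bin $j$ for core items is then the integer $B_j=B-\Delta(\Sol_j\cap\E,\mu_j)\geq0$.

To remove ties, move each $d_i$, $i\in\Co$, and each $\mu_j$ by at most $1/(8n)$.
Choose the new points $d_i'$ and $\mu_j'$ so that all $|\Co|+k$ of them are distinct and $d_i'$ increases strictly with $i$.
Put $p_{ij}=|d_i'-\mu_j'|>0$ and $c_j=B_j+1/4$.
For every $\A\subseteq\Co$ and every $j$,
\begin{equation}
\label{Eq:Perturbation}
\Big|\sum_{i\in\A}p_{ij}-\Delta(\A,\mu_j)\Big|\leq\frac14 .
\end{equation}
Consider the following linear program and its dual, where $i\in\Co$ and $j\in\{1,\ldots,k\}$:
\begin{align*}
&\min\Big\{z:\ \sum_jx_{ij}=1\ \ \forall i,\quad \sum_ip_{ij}x_{ij}\leq c_jz\ \ \forall j,\quad x\geq0,\ z\geq0\Big\},\\
&\max\Big\{\sum_iy_i:\ y_i\leq w_jp_{ij}\ \ \forall i,j,\quad \sum_jc_jw_j\leq1,\quad w\geq0\Big\}.
\end{align*}
Let $(x,z)$ be an optimal basic solution and $(y,w)$ an optimal dual solution.
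The original assignment and (\ref{Eq:Perturbation}) give $z\leq1$.
Since all $p_{ij}$ are positive, $z>0$.

With slack variables, the primal has $|\Co|+k$ equations.
So at most $|\Co|+k$ variables are positive, and $z$ is one of them.
Every item has at least one positive $x_{ij}$, hence at most $k-1$ items have two or more.
Defer these items.
Put every other core item $i$ in the bin $j$ with $x_{ij}=1$, and drop empty bins.
By (\ref{Eq:Perturbation}), the core items of bin $j$ cost at most $c_j+1/4=B_j+1/2$ at time $\mu_j$.
This cost is an integer, so it is at most $B_j$ and the bin is feasible.

It remains to exclude crossings.
Since $\sum_iy_i=z>0$, some $y_i$ is positive, and the dual constraints give $w_j>0$ for all $j$.
By complementary slackness, $x_{ij}>0$ implies $w_jp_{ij}=y_i\leq w_{j'}p_{ij'}$ for all $j'$.
Suppose that $i_1<i_2<i_3<i_4$ are core items, with $i_1,i_3$ in bin $j$ and $i_2,i_4$ in bin $j'\neq j$.
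Let $t_s=d_{i_s}'$ and
\[
g(t)=w_j^2(t-\mu_j')^2-w_{j'}^2(t-\mu_{j'}')^2 .
\]
Then $g(t_1),g(t_3)\leq0$ and $g(t_2),g(t_4)\geq0$.
As $g$ has degree at most two, the cubic coefficient in its Lagrange interpolation at $t_1<t_2<t_3<t_4$ vanishes:
\[
\sum_{s=1}^4\frac{g(t_s)}{\prod_{s'\neq s}(t_s-t_{s'})}=0 .
\]
The denominators have signs $-,+,-,+$, so all four terms are non-negative, and hence zero.
Thus $g$ has four roots and vanishes identically.
This contradicts $g(\mu_j')<0$.
\end{proof}

\subsection{Draft Computation}
\label{Sec:DP}

In this subsection, renumber the core items as $1,\ldots,|\Co|$ in their order.
For $1\leq a\leq b+1\leq|\Co|+1$, let $\Co[a,b]=\{a,\ldots,b\}$, which is empty if $a=b+1$.
We use two tables.
Their further indices are a set $\X\subseteq\E$, integers $k,f\in\{0,\ldots,n\}$, and, in the second table, a due time $\tau$ of an item of $\J$.

The entry $P(a,b,\X,k,f)$ is true if, after deferring at most $f$ items of $\Co[a,b]$, the remaining items of $\Co[a,b]\cup\X$ have a solution with at most $k$ bins, no two of which cross.

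The second table describes the core items taken by one additional bin, delivered at $\tau$.
The entry $Q_\tau(a,b,\X,k,f)$ is the minimum of $\sum_{l=1}^s\delta_{h_l}(\tau)$ over all choices of
\begin{itemize}
\item an integer $s\geq0$ and indices $a-1=h_0<h_1<\ldots<h_s<h_{s+1}=b+1$,
\item disjoint, possibly empty, sets $\X_0,\ldots,\X_s$ with union $\X$,
\item non-negative integers $k_0,\ldots,k_s$ with sum $k$, and $f_0,\ldots,f_s$ with sum $f$,
\end{itemize}
such that $P(h_l+1,h_{l+1}-1,\X_l,k_l,f_l)$ is true for every $l\in\{0,\ldots,s\}$.
We call $\Co[h_l+1,h_{l+1}-1]$ the $l$-th \emph{gap}.
A minimum over no choices is $+\infty$.
Lemma~\ref{Lem:Recurrence} relates the two tables, and Lemma~\ref{Lem:DPTime} bounds the time needed to fill them.

\begin{lemma}
\label{Lem:Recurrence}
For $a\leq b$, the entry $P(a,b,\X,k,f)$ is true if and only if
\begin{enumerate}
\item[(i)] $f\geq1$ and $P(a+1,b,\X,k,f-1)$ is true, or
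\item[(ii)] $k\geq1$ and $\delta_a(\tau)+\Delta(\Y,\tau)+Q_\tau(a+1,b,\X\setminus\Y,k-1,f)\leq B$ for some $\tau$ and $\Y\subseteq\X$.
\end{enumerate}
For $a\leq b+1$, the entry $Q_\tau(a,b,\X,k,f)$ is $0$ if $P(a,b,\X,k,f)$ is true.
Otherwise, it is the minimum of
\[
\delta_h(\tau)+Q_\tau(h+1,b,\X\setminus\X',k-k',f-f')
\]
over all $h\in\Co[a,b]$, $\X'\subseteq\X$, $k'\leq k$ and $f'\leq f$ for which $P(a,h-1,\X',k',f')$ is true.
\end{lemma}
\begin{proof}
The formula for $Q_\tau$ follows from its definition, by separating the case $s=0$ from the case $s\geq1$ with $h=h_1$.

Suppose that $P(a,b,\X,k,f)$ is true, and fix a solution that witnesses this.
If item $a$ is deferred, then (i) holds.
Otherwise, let $a<h_1<\ldots<h_s$ be the core items in its bin, $\Y$ the fringe items in this bin, and $\tau$ its delivery time.
No other bin has core items $i<h_l<i'$ with $1\leq l\leq s$, because $a<i<h_l<i'$ would be a crossing.
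So the core items of every other bin lie in a single gap.
Assign each such bin, with its fringe items, to that gap, and assign each deferred item to the gap containing it.
Assign to gap $0$ all bins without core items, and any unused part of the allowances $k-1$ and $f$.
This is a valid choice for $Q_\tau(a+1,b,\X\setminus\Y,k-1,f)$, so (ii) holds.

Conversely, if (i) holds, defer item $a$.
If (ii) holds, take a choice attaining the value of $Q_\tau$.
The bin $\{a,h_1,\ldots,h_s\}\cup\Y$ is feasible, and we add it to the solutions of the gaps.
When two bins cross, each has a core item between two core items of the other.
A bin from a gap can therefore cross only bins from the same gap, and it crosses none of those.
\end{proof}

\begin{lemma}
\label{Lem:DPTime}
Algorithm~\ref{Alg:NC} can be implemented in time $O(n^8+n^rB^{r-2})$.
\end{lemma}
\begin{proof}
The first loop takes time $O(n^rB^{r-2})$ by Lemma~\ref{Lem:Exact}.
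If $\Co[a,b]$ is empty, then $P(a,b,\X,k,f)$ asks whether $\X$ fits in $k$ bins.
As $|\X|\leq2D$, this is decided in constant time by trying all partitions.
We compute the other entries with Lemma~\ref{Lem:Recurrence}, by increasing $b-a$, and with $P$ before $Q$ for each value of $b-a$.
There are $O(n^5)$ entries, and each takes time $O(n^3)$.
A $k$-draft exists exactly when $P(1,|\Co|,\E,k,k-1)$ is true, and it is recovered by backtracking.
Recovering and completing all drafts stays within the stated bound.
\end{proof}

\subsection{Approximability}
\label{Sec:NCRatio}

Lemma~\ref{Lem:Sequential} shows that the deferred items of a block are close enough to share bins.
It is the reason for the value of $q$ in (\ref{Eq:Parameters}).
Theorem~\ref{Thm:Block} then gives the guarantee of Algorithm~\ref{Alg:NC}.

\begin{lemma}
\label{Lem:Sequential}
Let $k\geq r$ be an integer, and let $\F$ be a set of at most $k-1$ items with span at most $2k\alpha$.
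The sequential algorithm packs $\F$ into at most $\lfloor k/r\rfloor$ bins.
\end{lemma}
\begin{proof}
Suppose that it uses $u+1$ bins, where $u\geq\lfloor k/r\rfloor\geq1$.
Then $k\leq ru+r-1$.
For $t\in\{1,\ldots,u\}$, let $s_t$ be the number of items in bin $t$, and let $\gamma_t$ be the distance between the due times of the first items of bins $t$ and $t+1$.
The last bin is non-empty, so
\begin{equation}
\label{Eq:Sums}
\sum_{t=1}^us_t\leq k-2\qquad\text{and}\qquad\sum_{t=1}^u\gamma_t\leq\frac{2kB}{q}.
\end{equation}

Consider the items of bin $t$ together with the first item of bin $t+1$.
Pair the earliest with the latest, the second earliest with the second latest, and so on.
This gives $h_t=\lfloor(s_t+1)/2\rfloor\geq1$ pairs.
At a median, each pair costs at most $\gamma_t$, and an unpaired item costs nothing.
These items do not form a feasible bin, so $h_t\gamma_t>B$.

Every positive integer $h$ satisfies $(h-r)(h-r+1)\geq0$, which is equivalent to $r(r-1)/h\geq2r-1-h$.
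Therefore,
\[
\frac{2r(r-1)\gamma_t}{B}>\frac{2r(r-1)}{h_t}\geq4r-2-2h_t\geq4r-3-s_t .
\]
Summing over $t$ and using (\ref{Eq:Parameters}) and (\ref{Eq:Sums}), we get $\frac{2rk}{2r-1}>(4r-3)u-k+2$.
Hence
\begin{align*}
0&>(2r-1)\big((4r-3)u+2\big)-(4r-1)k\\
&\geq(2r-1)\big((4r-3)u+2\big)-(4r-1)(ru+r-1)\\
&=(4r^2-9r+3)(u-1).
\end{align*}
The last expression is non-negative for $r\geq2$ and $u\geq1$, a contradiction.
\end{proof}

\begin{theorem}
\label{Thm:Block}
If $\J$ is a $k$-block, then $\NC(\J)$ has at most $k+\lfloor k/r\rfloor$ bins.
\end{theorem}
\begin{proof}
If the first loop returns a solution, then it is optimal for $\J$ and has at most $k$ bins.
Otherwise $r\leq k\leq|\J|$.
By Lemma~\ref{Lem:Uncrossing}, the second loop finds a $k$-draft.
Whichever draft it finds, the deferred items lie in the core, so their span is at most $2k\alpha$.
By Lemma~\ref{Lem:Sequential}, they take at most $\lfloor k/r\rfloor$ further bins.
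\end{proof}

\section{Decomposition Algorithm}
\label{Sec:Decomposition}

We now turn to arbitrary instances.
Theorem~\ref{Thm:Block} may use up the whole allowance of extra bins, so the division into blocks must cost nothing.
For this reason we let the blocks interleave in a bounded number of items.
Section~\ref{Sec:DecDescription} states the algorithm, Section~\ref{Sec:Horizon} divides an optimal solution into blocks, and Section~\ref{Sec:DecRatio} proves the main theorem.

\subsection{Algorithm Description}
\label{Sec:DecDescription}

Call $\A\subseteq\I$ a \emph{near-prefix} if its symmetric difference with $\{1,\ldots,b\}$ has at most $2D$ items, for some $b\in\{0,\ldots,n\}$.
There are $O(n^{2D+1})$ near-prefixes, including $\emptyset$ and $\I$.
Algorithm~\ref{Alg:Decomposition} packs the items in stages, so that the items packed after each stage form a near-prefix.

\begin{algorithm}[h]
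\caption{Decomposition Algorithm}
\label{Alg:Decomposition}
\begin{algorithmic}[1]
\STATE Create a vertex for every near-prefix.
\FOR{all near-prefixes $\A\subsetneq\A'$}
\STATE Add an arc $(\A,\A')$ whose length is the number of bins of $\NC(\A'\setminus\A)$.
\ENDFOR
\STATE Find a shortest path from $\emptyset$ to $\I$.
\STATE Return the bins of $\NC(\A'\setminus\A)$ for all arcs $(\A,\A')$ of this path.
\end{algorithmic}
\end{algorithm}

\subsection{Time Horizon Partitioning}
\label{Sec:Horizon}

Fix an optimal solution, with delivery times $\hat\mu_1\leq\ldots\leq\hat\mu_{\hat m}$, and let $\hat v_i$ be the delivery time of item $i$.
We give each bin one interval of length $\alpha$ on its right and one on its left.
Right intervals are pushed to the right until they no longer overlap each other, and left intervals are pushed to the left.
This is a discrete form of the construction in Riesz's rising sun lemma.
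Precisely, let $R_0=-\infty$, $L_{\hat m+1}=+\infty$, and
\[
R_j=\max\{R_{j-1},\hat\mu_j\}+\alpha,\qquad L_j=\min\{L_{j+1},\hat\mu_j\}-\alpha,\qquad j\in\{1,\ldots,\hat m\}.
\]
Let $U=\bigcup_j[L_j,R_j]$.
Its connected components are closed intervals $U_1,\ldots,U_\ell$, numbered from left to right.
Let $k_t$ be the number of bins delivered in $U_t$.
Since $\hat\mu_j\in[L_j,R_j]$, we have $k_t\geq1$ and $\sum_tk_t=\hat m$.
Lemma~\ref{Lem:Length} shows that the components are short.
Lemma~\ref{Lem:Cut} shows that few items are moved across any time outside them.
Lemma~\ref{Lem:Chain} combines the two facts.

\begin{lemma}
\label{Lem:Length}
Each interval $U_t$ has length at most $2k_t\alpha$.
\end{lemma}
\begin{proof}
If $R_{j-1}\leq\hat\mu_j$, then $[\hat\mu_j,R_j]=[R_j-\alpha,R_j]$.
Otherwise, $[\hat\mu_j,R_j]\subseteq[\hat\mu_{j-1},R_{j-1}]\cup[R_j-\alpha,R_j]$.
By induction, $[\hat\mu_j,R_j]$ is covered by the intervals $[R_h-\alpha,R_h]$ with $h\leq j$.
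Symmetrically, $[L_j,\hat\mu_j]$ is covered by the intervals $[L_h,L_h+\alpha]$ with $h\geq j$.
So these $2\hat m$ intervals of length $\alpha$ cover $U$.
The two intervals of bin $h$ are contained in $[L_h,R_h]$, and thus in the component of $\hat\mu_h$.
Hence $U_t$ is covered by $2k_t$ of them.
\end{proof}

\begin{lemma}
\label{Lem:Cut}
For every $\tau\notin U$, at most $D$ items satisfy $\hat v_i<\tau\leq d_i$, and at most $D$ items satisfy $d_i\leq\tau<\hat v_i$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to prove the first bound.
It is trivial if no bin is delivered before $\tau$.
Otherwise, let $j$ be the largest index with $\hat\mu_j<\tau$.
As $\tau\notin[\hat\mu_j,R_j]$, the definition of $R_j$ gives
\[
\tau>R_j\geq\hat\mu_{j-h+1}+h\alpha,\qquad h\in\{1,\ldots,j\}.
\]
Suppose that bin $j-h+1$ has $s\geq1$ items with $d_i\geq\tau$.
Each costs more than $h\alpha$, so $sh\alpha<B$, and thus $sh\leq q-1$.
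Therefore $s\leq\lfloor(q-1)/h\rfloor$.
These bounds sum to at most $D$.
\end{proof}

\begin{lemma}
\label{Lem:Chain}
There are near-prefixes $\emptyset=\A_0\subsetneq\A_1\subsetneq\ldots\subsetneq\A_\ell=\I$ such that $\A_t\setminus\A_{t-1}$ is a $k_t$-block for every $t\in\{1,\ldots,\ell\}$.
\end{lemma}
\begin{proof}
Let $\J_t=\{i:\hat v_i\in U_t\}$ and $\A_t=\J_1\cup\ldots\cup\J_t$.
The optimal solution packs $\J_t$ into exactly $k_t\geq1$ bins.
Choose $\tau>\max U_t$ so close to $\max U_t$ that $(\max U_t,\tau]$ contains no due time and no point of $U$.
Then $\A_t=\{i:\hat v_i<\tau\}$, and no delivery takes place at $\tau$.
By Lemma~\ref{Lem:Cut}, $\A_t$ differs from the prefix $\{i:d_i<\tau\}$ in at most $2D$ items.

An item of $\J_t$ that is due after $\max U_t$ satisfies $\hat v_i<\tau\leq d_i$.
There are at most $D$ such items, and they are the last items of $\J_t$, so they belong to its fringe.
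The same argument, with a time just before $\min U_t$, applies to the items due before $\min U_t$.
All core items of $\J_t$ are therefore due in $U_t$.
By Lemma~\ref{Lem:Length}, the core has span at most $2k_t\alpha$.
\end{proof}

\subsection{Approximability}
\label{Sec:DecRatio}

\begin{theorem}
\label{Thm:Main}
For every fixed integer $r\geq2$, the decomposition algorithm computes a solution with at most $\hat m+\lfloor\hat m/r\rfloor$ bins in time $n^{O(r^2\log r)}B^{r-2}$.
For $r=2$, it uses at most $\lfloor3\hat m/2\rfloor$ bins and runs in time $O(n^{50})$.
\end{theorem}
\begin{proof}
Along any path from $\emptyset$ to $\I$, the sets $\A'\setminus\A$ partition $\I$.
Algorithm~\ref{Alg:NC} returns a solution for each of them, so the output is a solution for $\I$.
The sets of Lemma~\ref{Lem:Chain} form such a path.
By Theorem~\ref{Thm:Block}, its length is at most
\[
\sum_{t=1}^{\ell}\big(k_t+\lfloor k_t/r\rfloor\big)\leq\hat m+\lfloor\hat m/r\rfloor .
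\]
The graph is acyclic and has $O(n^{4D+2})$ arcs.
By Lemma~\ref{Lem:DPTime}, the total time is $O\big(n^{4D+2}(n^8+n^rB^{r-2})\big)$.
Finally, $D=O(r^2\log r)$, and $D=10$ for $r=2$.
\end{proof}

By Corollary~\ref{Cor:Hardness}(a), the guarantee for $r=2$ is optimal for every $\hat m\geq2$, unless $\mathcal{P}=\mathcal{NP}$.
The choice $r=3$ gives the ratio $4/3$ in time $n^{O(1)}B$.
Under SETH, no ratio below $3/2$ is possible with a smaller exponent of $B$, by Corollary~\ref{Cor:Hardness}(b).
For $0<\epsilon<1$, the choice $r=\lceil1/\epsilon\rceil$ gives the ratio $1+\epsilon$.
This is a polynomial-time approximation scheme whenever $B$ is polynomially bounded in $n$.

\paragraph{Example}
Associate with each bin the interval from its smallest to its largest due time.
In the terminology of \cite{CLM}, a solution is \emph{sequential} if these intervals follow one another, and \emph{nested} if any two of them are disjoint or one contains the other.
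We show that neither type can give a ratio below $5/3$.

Let $B=4$.
Take 17 items due at each of $-1,0,1$, and one item due at each of $-5,-2,2,5$.
Three bins suffice: deliver each group of 17 items on time, the item due at $-5$ at time $-1$, those due at $\pm2$ at time $0$, and the one due at $5$ at time $1$.
Now consider any solution with at most four bins.
Its total cost is at most 16, so it has a delivery at each of $-1,0,1$.
By symmetry, assume that the fourth bin, if there is one, is delivered no later than $0$.
The item due at $5$ must then be delivered at $1$.
It exhausts the budget of its bin, whose interval is therefore $[1,5]$.
The item due at $2$ is in a bin delivered no later than $0$, whose interval is $[a,2]$ with $a\leq0$.
So the solution is neither sequential nor nested, and solutions of these types need at least five bins.
Distant copies of the instance make the bound asymptotic.

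\section{Concluding Remarks}
\label{Sec:Conclusion}

Assuming $\mathcal{P}\neq\mathcal{NP}$, the best polynomial-time ratio for container delivery scheduling is $3/2$, in both the absolute and the asymptotic sense.
This barrier depends on large numbers, since every ratio above 1 is attainable when $B$ is polynomially bounded.
The results also answer the question of \cite{CLM} about solution structure: non-sequential solutions improve the ratio 2, but nested ones alone cannot reach $3/2$.

Most of our running time goes into enumerating near-prefixes, and a $3/2$-approximation algorithm with a small exponent remains to be found.
We also do not know whether a nested solution within $5/3$ of the optimum always exists, or whether the ratio $1+\epsilon$ is attainable in time $f(\epsilon)\,n^{O(1)}B^{O(1/\epsilon)}$.

\appendix
\section{Nomenclature}

\begin{center}
\begin{tabular}{ll}
\toprule
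Symbol & Meaning\\
\midrule
\multicolumn{2}{l}{\textbf{Instances and parameters (Section~\ref{Sec:Prelim})}}\\
$\I$, $n$, $d_i$, $B$ & Items, their number, due times, and the bound per bin\\
$\delta_i(\tau)$, $\Delta(\J,\tau)$ & Cost of delivering item $i$, or the set $\J$, at time $\tau$\\
$\hat m$ & Optimal number of bins\\
$r$ & Accuracy parameter, for the ratio $1+1/r$\\
$q$, $\alpha$, $D$ & Derived parameters, defined in (\ref{Eq:Parameters})\\
\midrule
\multicolumn{2}{l}{\textbf{Non-crossing algorithm (Section~\ref{Sec:NC})}}\\
$\E$, $\Co$, $\F$ & Fringe, core, and deferred items of a set $\J$\\
$P$, $Q_\tau$ & Tables used to compute drafts\\
\midrule
\multicolumn{2}{l}{\textbf{Decomposition algorithm (Section~\ref{Sec:Decomposition})}}\\
$\hat\mu_j$, $\hat v_i$ & Delivery times of bin $j$ and item $i$ in an optimal solution\\
$U_t$, $k_t$ & Component of $\bigcup_j[L_j,R_j]$, and its number of deliveries\\
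$\J_t$, $\A_t$ & Items delivered in $U_t$, and in $U_1\cup\ldots\cup U_t$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
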